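# On Exact Relaxations and Delay Guarantees for Joint Caching and Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint caching and routing problem of Dehghan et al., in which each request goes either to an in-network cache or to a back-end server. They conjectured that, without congestion, cycles of length $4k+2$ in the user-cache graph are what make the problem hard and separate it from its linear relaxation. The conjecture fails, and we determine when the relaxation is exact.

For a connected graph with at least three users, the relaxation is exact for all delays, rates and capacities if and only if the following holds: after deleting single-cache users and duplicate two-cache users, the graph is a forest in which each cache has at most two users. For fixed delays and request patterns, the obstruction is an odd cycle in a different graph, which we attach to each cache. Networks with no such cycle, called *conflict-free*, are solved by one minimum-cost flow. Every other network has an integrality gap for some instance, once each cache is given a user of its own.

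When the back-end path is an M/M/1 queue, the problem is NP-hard and the relaxation has an unbounded gap even for one cache. Nevertheless, we give a deterministic polynomial-time algorithm whose average delay is within a constant factor (325) of the optimum on every feasible conflict-free instance. It works at any load and needs no metric assumption, extra storage or extra service rate.

## I. Introduction

A network of caches must decide where to store each file and where to send each request. These decisions are coupled, because a user may reach several caches and because the traffic that caches do not absorb can congest the back-end server.

Dehghan et al. [1] formulated this problem for a congestion-insensitive back-end path (the *CI-model*) and a congestion-sensitive one (the *CS-model*). They solved the CI-model in two cases: two caches, and one distinct file per user. They also observed that the linear relaxation is usually exact, and that the exceptions they found contain a cycle through an odd number of caches. They conjectured that these cycles are the only obstruction. For the CS-model they proved NP-hardness with one cache and showed that the delay *saved* by caching is submodular.

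Two questions remain. First, which networks have an exact relaxation? Second, on such networks, can the delay itself be approximated under congestion? Approximating the saving does not answer the second question, since a placement that achieves most of the optimal saving can still leave the queue unstable.

Our contributions are as follows.

- **The obstruction (Theorem 1).** For fixed delays and request patterns, we define a signed *conflict graph* at each cache. If none of these graphs has an odd cycle, the CI-model is a minimum-cost flow problem. Otherwise, after a local user is added at each cache, some instance has a gap. The conflict-free class contains both tractable cases of [1] and the hierarchical networks of [3].

- **The topologies (Theorem 2).** Among connected user-cache graphs with at least three users, we identify those whose CI relaxation is exact for all parameters. No users are added here. Every cycle of length at least six causes a gap, whatever its parity, and so does a tree with four caches.

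- **Delay under congestion (Theorem 3).** On feasible conflict-free instances of the CS-model, we approximate the average delay within a factor of 325. Hit, miss and access delays may differ arbitrarily between users, and all numbers are encoded in binary. We have not optimized the constant.

Sections II and III give the model and formulation. Sections IV and V treat the two delay models, and Section VI presents the approximation algorithm. Section VII discusses related work and Section VIII concludes.

## II. Network Model

There are $N$ users, $M$ caches and $K$ unit-size files. Cache $m$ holds at most $C_m$ files, where $C_m$ is an integer with $0\le C_m\le K$. User $i$ requests file $j$ at rate $w_{ij}\ge0$, and $\lambda=\sum_{i,j}w_{ij}$. The bipartite *user-cache graph* $G$ records which caches each user can reach.

A request from user $i$ to an adjacent cache $m$ has delay $d^h_{im}>0$ on a hit and $d^m_{im}\ge d^h_{im}$ on a miss. Miss delays may be infinite. The uncached path has access delay $d^b_i>0$.

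In the CS-model, the uncached path also has queueing delay $1/(\mu-L)$, where $L<\mu$ is its load. In the CI-model there is no queue, and as in [1] we assume $d^h_{im}<d^b_i<d^m_{im}$. All finite input numbers are rational.

To describe who may request what, we divide the files into *classes*. Each class has a set of users allowed to request its files. A *network* consists of $G$, the delays and these sets of users. An *instance* on the network specifies any number of files of each class, their rates and the capacities. One class open to all users imposes no restriction. At the other extreme, any instance can be read with one class per file, open to the users who request that file.

## III. Problem Formulation

Let $x_{jm}\in\{0,1\}$ indicate that cache $m$ stores file $j$, with $\sum_jx_{jm}\le C_m$. Write $x_j(A)=\sum_{m\in A}x_{jm}$. Let $d_{ij}(x)$ be the smallest delay, by hit or miss, at which user $i$ can obtain file $j$ through a cache. It is infinite if there is no such route.

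If a fraction $p_{ij}$ of these requests takes the cached path, the average delay $D$ satisfies

$$
\lambda D=\sum_{i,j}w_{ij}\bigl(p_{ij}d_{ij}(x)+(1-p_{ij})d^b_i\bigr)+\frac{L}{\mu-L},
\qquad L=\sum_{i,j}w_{ij}(1-p_{ij}). \tag{1}
$$

The last term is absent in the CI-model.

Let $R_i(t)$ be the set of caches adjacent to $i$ with $d^h_{im}\le t$. The nonempty sets of this form are the *reach sets* of $i$, and they form a chain. The reach sets of a class are those of the users allowed to request it.

In the CI-model, put $\gamma_{im}=d^b_i-d^h_{im}$ on the edges of $G$ and $\gamma_{im}=0$ elsewhere. Minimizing delay is equivalent to maximizing the gain $\sum_{i,j}w_{ij}\max_m\gamma_{im}x_{jm}$, which equals

$$
F(x)=\sum_{i,j}w_{ij}\int_0^{d^b_i}\min\{1,x_j(R_i(t))\}\,dt. \tag{2}
$$

The relaxation of [1] allows $0\le x_{jm}\le1$ and lets each user draw at most a fraction $x_{jm}$ of file $j$ from cache $m$. Using the fastest caches first is optimal, so the relaxation maximizes the concave function (2). An instance has a *gap* if the fractional maximum exceeds the integral one.

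## IV. Congestion-Insensitive Uncached Path

### A. Hardness of the General Case

We first observe that excluding cycles from $G$ does not make the problem easy.

**Proposition 1.** *In either model, it is NP-hard to approximate the average delay within any constant factor, even when $G$ is a tree.*

*Proof.* Take a Vertex Cover instance $(V,E,k)$. The files are the vertices, and one central cache has capacity $k$. For each edge, create a user connected to the central cache and to a private cache of capacity one. This user requests the two endpoints of the edge, each at rate one. Hit delays are $1$, access delays are $H$ and miss delays are $H+1$.

All requests can be hits exactly when the central cache stores a vertex cover. The optimal average delay is therefore either $1$ or at least $H/(2|E|)$, and $H$ can be chosen as large as needed. ∎

### B. Conflict-Free Networks

Two sets *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*.

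**Definition 1.** The *conflict graph* $\Gamma_c$ of cache $c$ has the other caches as vertices and two kinds of edges.

- A *plain edge* joins $a$ and $b$ if some reach set of some class contains both.
- A *crossing edge* joins $a$ and $b$ if one class has reach sets $A,B$ with $c\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$.

A cycle is *odd* if it has an odd number of crossing edges. In particular, a plain edge parallel to a crossing edge forms an odd cycle. The network is *conflict-free* if no $\Gamma_c$ has an odd cycle.

**Definition 2.** A *forest of hierarchies* is a forest $T$ whose edges are the caches, with two properties.

1. Every reach set of a class that has at least two caches consists of edges at a common vertex. We say that the set *sits* at that vertex.
2. For each class and vertex, the reach sets of that class sitting at that vertex form a laminar family.

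A *local user* is connected to a single cache and may request every class. Adding local users does not change the conflict graphs.

**Theorem 1.** *For a network in the CI-model, the following are equivalent.*

1. *The network is conflict-free.*
2. *It has a forest of hierarchies.*
3. *After a local user is added at each cache, no instance has a gap.*

*These conditions can be tested in polynomial time. When they hold, every instance, with or without the added users, has no gap and is solved by one minimum-cost flow computation.*

The proof uses two lemmas. The first builds the flow network, and the second produces gaps.

**Lemma 1.** *Given an instance with a forest of hierarchies, one can build a flow network of polynomial size, with integer supplies and integer or infinite capacities, such that:*

- *feasible flows correspond to fractional placements that fill every cache, and integral flows correspond to integral placements;*
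- *each $x_{jm}$ is the flow on a* placement arc*, and every undirected cycle contains a placement arc;*
- *for each reach set $A$ of the class of $j$, the number $x_j(A)$ is the flow on an arc.*

*Proof.* Properly two-color the vertices of $T$ as left and right. Let a singleton reach set sit at the left end of its edge. Create one hub for each vertex $v$, shared by all files.

For each file $j$, the sets of its class that sit at $v$ form a rooted tree under the hub of $v$. The parent of a set is its smallest strict superset, or the hub if there is none. Direct these trees away from left hubs and toward right hubs, with infinite capacities.

For each file $j$ and cache $m$, add a placement arc of capacity one from the left end of $m$ to its right end. At each end, attach the arc to the smallest set for file $j$ that contains $m$, or to the hub if there is none. A left hub supplies the sum of $C_m$ over its incident edges, and a right hub demands that sum.

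Conservation at the set nodes makes the flow between $A$ and its parent equal to $x_j(A)$. Conservation at the hubs then says

$$
\sum_{m\text{ incident to }v}\Bigl(\sum_jx_{jm}-C_m\Bigr)=0\qquad\text{for every }v.
$$

Since $T$ is a forest, repeatedly removing a leaf shows that this is equivalent to $\sum_jx_{jm}=C_m$ for every $m$. Finally, the arcs other than placement arcs form disjoint trees. ∎

Given positive prices on the caches, the *surplus* of file $j$ on a set $S$ is the gain from storing $j$ exactly on $S$, minus the total price of $S$. A *best set* of $j$ is one that maximizes its surplus.

**Lemma 2.** *Let $c,a_1,\dots,a_k$ be distinct caches, with $k\ge2$ and $a_{k+1}=a_1$. Suppose there are $k+1$ files and positive prices such that:*

- *each file $j\le k$ is either* plain*, with best sets exactly $\{a_j\}$ and $\{a_{j+1}\}$, or* crossing*, with best sets exactly $\{c\}$ and $\{a_j,a_{j+1}\}$;*
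- *the number $q$ of crossing files is odd;*
- *the last file has best sets exactly $\emptyset$ and $\{c\}$.*

*Then some choice of capacities gives a gap.*

*Proof.* Give capacity one to each $a_j$, capacity $(q+1)/2$ to $c$, and zero to the other caches. The gain of an integral placement is at most the sum of the best surpluses plus the price of all cache slots. Equality requires every file to use a best set and every cache to be full.

Averaging the two best sets of each file fills every cache exactly. By concavity, this fractional placement attains at least the above bound.

An integral placement attaining the bound would put $k$ copies in $a_1,\dots,a_k$. But each plain file contributes one copy, and each crossing file contributes zero or two. The total is congruent to $k-q$ modulo two, so it differs from $k$. ∎

*Proof of Theorem 1.* **(1) implies (2).** Since $\Gamma_c$ has no odd cycle, its vertices can be colored $0$ and $1$ so that plain edges preserve color and crossing edges change it [6]. A graph search finds either this coloring or an odd cycle.

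Let $A$ be a reach set with $c\in A$ and $|A|\ge2$. Then $A\setminus\{c\}$ has a single color in $\Gamma_c$, which we denote by $\sigma(A,c)$. Start with disjoint edges, one for each cache $c$, with ends $(c,0)$ and $(c,1)$. For each such $A$, identify all the ends $(c,\sigma(A,c))$ with $c\in A$. Call the result $T$.

Suppose that $c$ is a loop or lies on a cycle of $T$. Then $(c,0)$ can be joined to $(c,1)$ by a sequence of steps, each of which either follows an edge other than $c$ or passes between ends identified by one reach set. Take a shortest sequence, so that no end of $c$ occurs in its interior.

The first step reaches a cache of color $0$ in $\Gamma_c$, and the last step leaves a cache of color $1$. Every intermediate step stays on one cache or follows a plain edge, and so preserves color. This is a contradiction. Hence $T$ is a forest.

If two reach sets $A,B$ of one class cross, choose $c\in A\cap B$. A crossing edge gives $\sigma(A,c)\ne\sigma(B,c)$, so $A$ and $B$ sit at different ends of $c$. This proves the laminarity condition.

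**(2) implies (3).** The same forest works after local users are added. Filling a cache never reduces the gain. By Lemma 1, (2) is a nonnegative combination of terms $\min\{1,\text{flow on }e\}$. Split each such arc into a rewarded arc of capacity one and a parallel unrewarded arc. The relaxation becomes a minimum-cost flow problem. It has an integral optimum, which can be found in strongly polynomial time [7].

**(3) implies (1).** Suppose $\Gamma_c$ has an odd cycle. Create one file for each of its edges, in a class that witnesses the edge, and one last file. Give all caches a large price. By choosing the rates of the local users, we can lower the *effective price* of each cache to any desired value, separately for each file. Effective prices not specified below are kept prohibitively high.

For a plain edge $ab$, let a user $i$ whose reach set witnesses the edge request the file at rate one. Put $\alpha=\min\{\gamma_{ia},\gamma_{ib}\}>0$ and use effective prices $\gamma_{ia}-\alpha/2$ and $\gamma_{ib}-\alpha/2$. The best sets are $\{a\}$ and $\{b\}$.

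For a crossing edge $ab$, let the users owning the witnesses $A$ and $B$ request the file at rate one. Restricted to $\{a,b,c\}$, their chains contain $\{a,c\}$ and $\{b,c\}$, respectively. So the gain on $S\subseteq\{a,b,c\}$ is a linear function plus

$$
\alpha\,\mathbf 1[S\cap\{a,c\}\ne\emptyset]+\alpha'\,\mathbf 1[S\cap\{b,c\}\ne\emptyset]+\alpha''\,\mathbf 1[S\ne\emptyset],
$$

with $\alpha,\alpha'>0$ and $\alpha''\ge0$. Choose effective prices that cancel the linear part and additionally charge $\alpha/2$ for $a$, $\alpha'/2$ for $b$ and $(\alpha+\alpha')/2$ for $c$. A set is then best exactly when it contains one cache from each of $\{a,c\}$ and $\{b,c\}$. The best sets are $\{c\}$ and $\{a,b\}$.

Only local users request the last file, whose effective price at $c$ is zero. Lemma 2 now gives a gap. ∎

### C. Special Cases

Taking $T$ to be a star covers every network in which the reach sets of each class are laminar. This includes:

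- networks with two caches;
- arbitrary graphs in which each file is requested by one user;
- hierarchical networks, whose reach sets are clusters of a fixed hierarchy [3].

Different classes may use different hierarchies.

Other forests allow overlapping coverage. A path $T$ gives a line of caches with any number of users between each pair of neighbors. In general, hierarchies may be joined in a tree, with adjacent hierarchies sharing one cache.

### D. Complexity Discussion

We now return to the conjecture of [1], which concerns $G$ alone. Form $G^-$ by deleting all users with at most one cache, and keeping one user from each group of two-cache users with the same neighbors.

**Theorem 2.** *Let $G$ be connected and have at least three users. The CI-model on $G$ has no gap for all delays, catalogues, rates and capacities if and only if $G^-$ is a forest in which every cache has degree at most two. The "if" direction holds for every $G$.*

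*Proof.* Suppose $G^-$ has this form. View its users as vertices and its caches as edges, adding new leaves for missing ends. The reach sets of size at least two at each vertex all belong to the chain of one user. This is a forest of hierarchies for every choice of delays, so Theorem 1 applies. The converse is proved in Appendix A. ∎

Thus an odd cycle is indeed the obstruction, but it lies in a conflict graph. For example, three users who share a cache $c$, and who each have a second private cache, create a triangle of crossing edges in $\Gamma_c$ although $G$ is a tree.

The relaxation also models the coded placement of [2]. Under their stated hypotheses, Theorems 1 and 2 therefore describe when that form of coding cannot reduce delay. They do not say that every network with a gap is computationally hard.

## V. Congestion-Sensitive Uncached Path

A single cache is conflict-free, so the hardness result of [1] applies to conflict-free instances.

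Rounding the relaxation cannot give a constant factor either. Take one cache of capacity one, $\mu=2$, access delays $1$ and infinite miss delays. One user requests file 1 at rate $1$ with hit delay $1$. Another requests file 2 at rate $2$ with hit delay $H>1$. A stable integral solution must store file 2, and it has $\lambda D>H$. Storing a fraction $H^{-1/2}$ of file 2, and filling the remaining space with file 1, gives $\lambda D<4\sqrt H+3$.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given a feasible conflict-free instance of the CS-model, returns a placement and routing whose average delay is at most $325$ times the optimum.*

Some structural assumption is necessary unless P = NP. In the instances of Proposition 1, only the central cache has an odd cycle in its conflict graph.

The construction of the forest and Lemma 1 depend only on reach sets, so they apply in the CS-model too. From now on, placements fill every cache and are identified with integral flows.

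We first replace the queue by a load constraint. Let $\mathrm{OPT}$ be the minimum of (1). It is at least $\lambda$ times the smallest delay. It is also at most exponential in a polynomial of the input size: take a feasible placement and use the cached path whenever its delay is finite. By trying polynomially many values, we may therefore assume that we know $V$ with

$$
\mathrm{OPT}\le V\le1.01\,\mathrm{OPT}.
$$

The queueing term is at most $V$ exactly when the cached paths carry rate at least $\nu=\lambda-\mu V/(1+V)$.

For a request type $r=(i,j)$ of positive rate $w_r$, define its *excess* $e_r(x)=d_{ij}(x)-d^b_i$. Put

$$
b(x)=\sum_{i,j}w_{ij}\min\{d_{ij}(x),d^b_i\},
\qquad
h(x,t)=\sum_rw_r\mathbf 1[e_r(x)\le t].
$$

To carry rate at least $\nu$ as cheaply as possible, we send all requests with nonpositive excess to caches, and then add others in increasing order of excess. The resulting cost, excluding the queue, is

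$$
c(x)=b(x)+\int_0^\infty(\nu-h(x,t))^+\,dt. \tag{3}
$$

An optimal placement $x^*$ has $c(x^*)\le V$. It suffices to find $x$ with $c(x)\le320V$, since then $\lambda D\le321V<325\,\mathrm{OPT}$.

## VI. Approximation Algorithm

The algorithm raises the price of uncached traffic in stages and improves the flow along cycles. The difficulty is the last step. An improving cycle may offload much more traffic than is needed, and this surplus can hide a very large delay. We show how to find an improving cycle that also causes little harm.

Set

$$
U=2V,\qquad \kappa=36,\qquad t_k=2^{k-1}\frac{U}{\kappa\lambda},\qquad h_k(x)=h(x,t_k)\quad(k\ge1).
$$

For a stage $s\ge1$, define

$$
\begin{aligned}
\Psi_s(x)&=b(x)+\sum_{k<s}t_k(\nu-h_k(x))^+,\\
\Phi_s(x)&=b(x)+\sum_{k<s}t_k(\nu-h_k(x))+\kappa t_s(\nu-h_s(x)).
\end{aligned}
$$

Comparing the integral in (3) with these sums gives

$$
b(x^*)+\sum_{k\ge1}t_k(\nu-h_k(x^*))^+\le U,
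\qquad\text{and hence}\qquad \Phi_s(x^*)\le\kappa U. \tag{4}
$$

It also gives

$$
h_s(x)\ge\nu\quad\Longrightarrow\quad c(x)\le\Psi_s(x)+t_1\lambda\le\Psi_s(x)+U. \tag{5}
$$

### A. Residual Cycles

Fix a stage $s$ and a placement $x$ with $h_s(x)<\nu$. Let $X=\{r:e_r(x)\le t_s\}$. For $1\le k\le s$, define

$$
\tilde h_k(x')=\sum_{r\notin X}w_r\mathbf 1[e_r(x')\le t_k]
+\sum_{r\in X}w_r\mathbf 1\bigl[e_r(x')\le\max\{t_k,e_r(x)\}\bigr].
$$

This is nondecreasing in $k$, and $\tilde h_k(x)=h_s(x)$ for every $k\le s$.

A *hit function* is a constant plus a nonnegative combination of terms $\min\{1,\text{flow on }e\}$. The event $d_{ij}\le t$ either holds always, because a miss is fast enough, or is the event $x_j(R_i(t))\ge1$. By Lemma 1, the functions $h_k$, $\tilde h_k$, $-b$ and $-\Phi_s$ are therefore hit functions.

A *residual arc* changes the flow on one arc by $+1$ or $-1$ within its bounds. It has a well-defined increment for each of these functions. For a multiset $W$ of residual arcs, with all increments evaluated at $x$, let:

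- $g_k(W)$ be the sum of the increments of $\tilde h_k$;
- $\Delta(W)$ be the sum of the increments of $\Phi_s$;
- $\beta(W)$ be the sum of the positive increments of $b$.

Define

$$
\operatorname{loss}_\ell(W)=\beta(W)+\sum_{k<\ell}t_k(-g_k(W))^+,
\qquad \operatorname{loss}=\operatorname{loss}_s.
$$

A *residual cycle* $C$ is a simple directed cycle of residual arcs, other than the two orientations of a single arc. Then $x+C$ is a placement, and the summed increments equal the actual changes in the functions.

**Lemma 3.** *Every residual cycle $C$ has the following properties.*

1. $\Psi_s(x+C)\le\Psi_s(x)+\operatorname{loss}(C)$.
2. *If $g_k(C)>0$, then $\operatorname{loss}(C)=\operatorname{loss}_k(C)$ and $\Delta(C)\le\operatorname{loss}(C)-\kappa t_sg_k(C)$.*

*Proof.* We have $b(x+C)-b(x)\le\beta(C)$. We also have $h_k(x+C)-h_k(x)\ge g_k(C)$. Indeed, the two sides differ only for requests $r\in X$ with $e_r(x)>t_k$, and these contribute nonnegatively on the left and nonpositively on the right. This proves (1).

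Next, $g_k(C)=\tilde h_k(x+C)-h_s(x)$ is nondecreasing in $k$. If $g_k(C)>0$, no level from $k$ onward contributes to the loss, and $g_s(C)\ge g_k(C)$. Substituting the two preceding inequalities into $\Phi_s$ proves (2). ∎

A collection of cycles might have small total loss only because large losses and gains cancel. The next lemma shows that this cannot happen unless one of the cycles is already useful.

**Lemma 4.** *Let $W$ be the sum of residual cycles $C_1,\dots,C_p$. Suppose that $1\le\ell\le s$, $\operatorname{loss}_\ell(W)\le B$, $\delta>0$ and $p\delta\le B$. If no $C_i$ satisfies both $\operatorname{loss}(C_i)\le2B$ and $\Delta(C_i)\le-\delta$, then*

$$
\sum_i\operatorname{loss}_\ell(C_i)\le2B
\qquad\text{and}\qquad
g_\ell(W)\le\frac{3B}{\kappa t_s}.
$$

*Proof.* We prove by induction on $k\le\ell$ that

$$
\sum_i\operatorname{loss}_k(C_i)\le2B,
\qquad
\sum_i g_k(C_i)^+\le\frac{3B}{\kappa t_s}.
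$$

For each $j<k$, the induction hypothesis gives

$$
\sum_i(-g_j(C_i))^+\le(-g_j(W))^++\frac{3B}{\kappa t_s}.
$$

Since $\sum_{j<k}t_j<t_s$, it follows that

$$
\sum_i\operatorname{loss}_k(C_i)\le\operatorname{loss}_k(W)+3B/\kappa\le2B.
$$

Now suppose $g_k(C_i)>0$. By Lemma 3, $\operatorname{loss}(C_i)=\operatorname{loss}_k(C_i)\le2B$. The hypothesis then forces $\Delta(C_i)>-\delta$, and so

$$
\kappa t_sg_k(C_i)<\operatorname{loss}_k(C_i)+\delta.
$$

Summing over these cycles proves the second inequality. ∎

### B. Finding a Cycle

The loss depends on many signed coordinates, so a dynamic program cannot track them all. We use a weaker search guarantee.

Consider an acyclic graph whose arcs carry rational vectors $(v_0,\dots,v_s)$, added along paths. Call a path *$(\ell,B)$-good* if $v_k\ge0$ for all $k<\ell$ and $\sum_{k<\ell}v_k\le B$.

**Lemma 5.** *Given such a graph, a source, a sink and $B>0$, one can compute in polynomial time a list of source-sink paths with the following property. For every $(\ell,B)$-good source-sink path $P$, the list contains a $(k,6B)$-good path $Q$ such that either*

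- *$k<\ell$ and $v_k(Q)<0$, or*
- *$k=\ell$ and $v_\ell(Q)\le v_\ell(P)$.*

*The number of coordinates is part of the input.*

*Proof.* See Appendix B. ∎

Let $n$ be the number of nodes in the flow network, and put $\delta=U/(KM)$.

**Lemma 6.** *If $h_s(x)<\nu$ and $\Phi_s(x)>37U$, one can find in polynomial time a residual cycle $C$ with $\operatorname{loss}(C)\le48U$ and $\Delta(C)\le-\delta/n$.*

*Proof.* We first show that a better cycle exists. Decompose the circulation $x^*-x$ into residual cycles that use each arc only in the direction of the difference [7]. There are at most $KM$ of them, because each contains a placement arc. Let $W^*$ be their sum.

By concavity, the summed increments of any hit function $f$ over $W^*$ are at least $f(x^*)-f(x)$. Hence

$$
\Delta(W^*)\le\Phi_s(x^*)-\Phi_s(x)<-U,
\qquad
g_k(W^*)\ge h_k(x^*)-\nu.
$$

A positive increment of $b$ occurs only on an arc whose flow falls from one to zero. That arc occurs once in $W^*$ and has zero flow in $x^*$, so $\beta(W^*)\le b(x^*)$. By (4), $\operatorname{loss}(W^*)\le U$.

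Consequently, some cycle $C^*$ in this decomposition satisfies

$$
\operatorname{loss}(C^*)\le2U,\qquad\Delta(C^*)\le-\delta. \tag{6}
$$

Otherwise, Lemma 4 with $\ell=s$ and $B=U$ would show that all the cycles have loss at most $2U$. All would then have $\Delta>-\delta$, contradicting $\Delta(W^*)<-U$.

We now describe the search. For every starting node and every length at most $n$, expand the residual graph in time, so that closed walks become source-sink paths. Put $y=2U/t_s$ and give a walk the coordinates

$$
v_0=\beta,\qquad v_k=t_k(y-g_k)\quad(1\le k<s),\qquad v_s=\Delta.
$$

An extra initial arc carries the constants $t_ky$. Apply Lemma 5 with $B=4U$, decompose every listed walk into simple cycles, and test each residual cycle obtained.

To see that this succeeds, let $\ell$ be the first index in $\{1,\dots,s-1\}$ with $g_\ell(C^*)>y$, or let $\ell=s$ if there is none. By (6) and $\sum_{k<s}t_ky<2U$, the cycle $C^*$ is $(\ell,4U)$-good.

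For any walk, $v_0\ge0$. Also, for $1\le k<s$, $v_k\ge0$ implies $v_k\ge t_k(-g_k)^+$. Lemma 5 therefore lists a closed walk $W$ of one of two types:

- **(a)** $\operatorname{loss}_k(W)\le24U$ and $g_k(W)>y$, for some $1\le k<s$;
- **(b)** $\operatorname{loss}(W)\le24U$ and $\Delta(W)\le-\delta$.

Its decomposition may contain pairs consisting of both orientations of one arc. Such an arc has positive flow, so the pair has $\beta\ge0$, $g_k\le0$ and $\Delta\ge0$. Removing these pairs preserves (a) or (b) and leaves at most $n$ residual cycles.

Suppose none of these cycles passes the test. Apply Lemma 4 with $B=24U$ and with $\delta/n$ in place of $\delta$. In case (a) it gives $g_k(W)\le72U/(36t_s)=y$, a contradiction. In case (b) every cycle has loss at most $48U$ and hence $\Delta>-\delta/n$, contradicting $\Delta(W)\le-\delta$. ∎

### C. The Algorithm

**Algorithm 1** (for a given $V$).

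1. Compute a placement $x$ minimizing $b$ by minimum-cost flow. Set $s=1$.
2. If $h_s(x)\ge\nu$, return $x$ with the routing used in (3).
3. If $\Phi_s(x)\le37U$, increase $s$ by one. Otherwise, replace $x$ by $x+C$, where $C$ is the cycle from Lemma 6.
4. Go to Step 2.

A guess $V$ is abandoned if the search finds no suitable cycle. We output the best solution over all guesses.

*Proof of Theorem 3.* Consider the correct guess. We claim that $\Phi_s(x)\le111U$ whenever $h_s(x)<\nu$. In that situation all terms of $\Phi_s$ are nonnegative, and $\Psi_s\le\Phi_s$.

Initially $\Phi_1(x)\le V+\kappa t_1\lambda<2U$. Cycle steps decrease $\Phi_s$. When $s$ increases, $h_{s+1}\ge h_s$ gives

$$
\Phi_{s+1}(x)\le\Phi_s(x)+(\kappa+1)t_s(\nu-h_s(x))\le3\Phi_s(x)\le111U.
$$

This proves the claim.

If the algorithm stops just after an increase of $s$, the new value of $\Psi$ is at most the old value of $\Phi$, and so at most $37U$. If it stops after a cycle step, Lemmas 3 and 6 give $\Psi_s\le111U+48U$. If it stops immediately, $\Psi_1=b(x)\le V$. In every case, (5) gives $c(x)\le160U=320V$.

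Each stage has at most $111nKM$ cycle steps. A new stage begins only if $\kappa t_s(\nu-h_s(x))\le37U$. A positive value of $\nu-h_s(x)$ is at least the reciprocal of a common denominator of $\nu$ and the rates. Since $t_s$ doubles at each stage, the number of stages is polynomial in the input size.

These bounds hold for every guess if we discard those with $\min_xb(x)>V$ at Step 1. ∎

## VII. Related Work

The model and the conjecture are due to Dehghan et al. [1], who built on the femtocaching problem [2]. Exact flow algorithms were given for remote caching by Leff, Wolf and Yu [4] and for hierarchical networks by Korupolu, Plaxton and Rajaraman [3]. Lemma 1 joins hierarchical constructions of this kind along a forest, and Theorem 1 supplies a converse. Other tractability results bound a parameter, such as the number of caches [11], [12]. Conflict-free networks can have arbitrarily many caches, users and files.

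The closest structural results come from markets with indivisible goods, where files play the role of buyers and cache slots that of goods. Danilov, Koshevoy and Murota [13] and Baldwin and Klemperer [14] relate the existence of market-clearing prices to unimodularity. Lemma 2 is an explicit instance of their obstruction. The two sides of a cache are related to the two groups of goods of Sun and Yang [15], and valuations on trees with unit supplies are studied in [16]. Our contribution here is an efficiently testable characterization for caching networks, together with Theorem 2, where arbitrary linear perturbations of the gains are not available.

Ioannidis and Yeh [5] point to guarantees on routing cost, as opposed to caching gain, as an open direction. Constant factors are known for metric data placement without congestion [8], [9]. Our load constraint resembles the outlier constraint in metric $k$-median, and the example in Section V is modeled on a gap example of Krishnaswamy, Li and Sandeep [10]. Theorem 3 instead assumes that the network is conflict-free, and allows each user its own delays and back-end penalty.

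Improving a flow or matching along cycles of bounded cost is an idea from restricted disjoint paths [17] and exact matching [18]. Pruning lists of paths is standard for a fixed number of nonnegative objectives [19]. In our problem, the cost of a cycle depends on an unbounded number of signed quantities. Lemmas 4 and 5 handle that difficulty.

## VIII. Conclusion

Odd cycles in the conflict graphs determine whether the congestion-insensitive relaxation is always exact, provided each cache has a local user. For connected topologies with at least three users, exactness for all parameters has a direct description that needs no such proviso. Conflict-free networks are solved by minimum-cost flow without congestion, and admit a constant-factor guarantee on delay with congestion.

We have not classified all two-user topologies. We also do not know whether the congestion-sensitive problem on conflict-free networks has a polynomial-time approximation scheme.

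## Appendix A. Proof of the Converse in Theorem 2

Suppose $G^-$ does not have the stated form. In each case below we construct the files and prices required by Lemma 2. Unspecified rates and gains are zero, and unspecified prices are one. Both optimal values are continuous in the gains, so the gap persists when zero gains on edges of $G$ are replaced by sufficiently small positive numbers.

**Case 1: $G^-$ is a forest with a cache $c$ of degree at least three.** Choose three users of $c$ and a further cache $a_i$ of each. These three caches are distinct. Give the six edges gain $1$. Price $c$ at $6$ and each $a_i$ at $3$.

For each pair of these users, create a file that both request at rate $4$. Its best sets are $\{c\}$ and the corresponding pair $\{a_i,a_j\}$, with surplus $2$. This gives three crossing files. All three users request the last file at rate $2$, so its best sets are $\emptyset$ and $\{c\}$.

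**Case 2: $G^-$ has a cycle of length at least six.** List its caches in order as $c,a_1,\dots,a_k$. Price $c$ at $2$ and each $a_i$ at $3$.

The user between $a_i$ and $a_{i+1}$, for $i<k$, has gain $1$ at both and requests its own file at rate $4$. These files are plain.

Each of the two cycle users at $c$ has gain $3$ at $c$ and gain $4$ at its other cycle cache. Both request one file at rate $2$. This file has surplus $10$ on $\{c\}$ and on $\{a_1,a_k\}$, and at most $9$ on every other set, so it is crossing. One of these two users requests the last file at rate $2/3$. Its best sets are $\emptyset$ and $\{c\}$.

**Case 3: $G^-$ has a cycle of length four.** Let $u,u'$ be its users. By the definition of $G^-$, at least one of them has three or more caches. Since $G$ is connected and has at least three users, a third user $u''$ shares a cache with one of them.

- **(a)** If that cache is adjacent to both $u$ and $u'$, call it $c$. Let $b$ be another common cache. After exchanging the names of the users if necessary, let $a$ be a third cache of $u$.
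- **(b)** Otherwise, name the users so that the cache is adjacent to $u$, and call it $a$. Let $c,b$ be two common caches of $u$ and $u'$.

Use the following data. Gains and prices are listed in the order $(c,a,b)$, and rates in the order $(u,u',u'')$.

| | Case (a) | Case (b) |
|---|---|---|
| Gains of $u$ | $(2,2,1)$ | $(5,5,4)$ |
| Gains of $u'$ | $(1,0,1)$ | $(1,0,4)$ |
| Gains of $u''$ | $(1,0,0)$ | $(0,1,0)$ |
| Prices | $(5,3,1)$ | $(16,20,16)$ |
| Rates of the plain file | $(2,0,0)$ | $(4,2,8)$ |
| Rates of the crossing file | $(4,2,1)$ | $(16,5,5)$ |
| Rates of the last file | $(0,0,5)$ | $(16/5,0,0)$ |

The resulting surpluses are as follows, with maxima in bold.

| File | $\emptyset$ | $c$ | $a$ | $b$ | $ab$ | $ac$ | $bc$ | $abc$ |
|---|---|---|---|---|---|---|---|---|
| (a) plain | 0 | −1 | **1** | **1** | 0 | −4 | −2 | −5 |
| (a) crossing | 0 | **6** | 5 | 5 | **6** | 3 | 5 | 2 |
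| (a) last | **0** | **0** | −3 | −1 | −4 | −3 | −1 | −4 |
| (b) plain | 0 | 6 | **8** | **8** | 0 | −6 | −4 | −16 |
| (b) crossing | 0 | **69** | 65 | 68 | **69** | 54 | 68 | 53 |
| (b) last | **0** | **0** | −4 | −3.2 | −20 | −20 | −16 | −36 |

Lemma 2 applies with $k=2$. The three cases are exhaustive. ∎

## Appendix B. Proof of Lemma 5

Let $n'$ be the number of nodes of the acyclic graph. Put $\eta=B/n'$ and $S_k(A)=\sum_{i<k}v_i(A)$.

**Pruning.** Given a nonempty list $\mathcal A$ of paths, set $\mathcal A_0=\mathcal A$ and define successively

$$
z_k=\min_{A\in\mathcal A_k}v_k(A),\qquad
Z_k=\sum_{i<k}z_i,\qquad
\mathcal A_{k+1}=\{A\in\mathcal A_k:S_{k+1}(A)\le Z_{k+1}+2B\}.
$$

A path attaining $z_k$ belongs to $\mathcal A_{k+1}$, so all these lists are nonempty. Every $A\in\mathcal A_k$ satisfies $v_i(A)\ge z_i$ for $i\le k$, and $Z_k\le S_k(A)\le Z_k+2B$.

For each $k$, divide this range into intervals of length $\eta$. From each occupied interval, keep a member of $\mathcal A_k$ that minimizes $v_k$. This keeps $O((s+1)n')$ paths.

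**The list.** Process the nodes in topological order, starting with the empty path at the source. At node $u$, let $\mathcal A(u)$ consist of all one-arc extensions of the paths kept at its predecessors, and prune it. Denote the resulting minima by $z_k^{\to}(u)$.

Run the same procedure backward from the sink, obtaining minima $z_k^{\leftarrow}(u)$. Output every concatenation of a kept forward path and a kept backward path that meet at the same node. This takes polynomial time.

**Correctness.** Fix an $(\ell,B)$-good path $P$. At a node $u$ of $P$, write $P_u$ for its prefix and $P^u$ for its suffix. Call an index $i$ *critical* if, at some node $u$ of $P$,

$$
z_i^{\to}(u)+v_i(P^u)<0
\qquad\text{or}\qquad
v_i(P_u)+z_i^{\leftarrow}(u)<0.
$$

Let $k$ be the smallest critical index below $\ell$, or let $k=\ell$ if there is none.

We claim that at the node $u$ reached after $q$ arcs of $P$, some kept forward path $A\in\mathcal A_k(u)$ satisfies

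$$
S_k(A)\le S_k(P_u)+q\eta,\qquad v_k(A)\le v_k(P_u). \tag{7}
$$

This holds at the source. Suppose it holds at $u$. No index below $k$ is critical, so the concatenation $AP^u$ has nonnegative coordinates below $k$. By (7), it is $(k,2B)$-good.

Let $u'$ be the next node of $P$, and let $A'$ extend $A$ along $P$ to $u'$. For every $i\le k$,

$$
S_i(A')\le2B-S_i(P^{u'})\le2B+\sum_{j<i}z_j^{\to}(u').
$$

Thus $A'\in\mathcal A_k(u')$. The path kept from its interval satisfies (7) at $u'$. This proves the claim, and the symmetric claim holds for backward paths.

If $k=\ell$, the path given by (7) at the sink is $(\ell,2B)$-good and has $v_\ell\le v_\ell(P)$, as required.

Otherwise, by symmetry, assume $z_k^{\to}(u)+v_k(P^u)<0$ at some node $u$. Let $A^*\in\mathcal A_k(u)$ be a kept forward path attaining $z_k^{\to}(u)$. Its value of $S_k$ exceeds that of the path in (7) by at most $2B$. Hence $A^*P^u$ is $(k,4B)$-good, and its $k$th coordinate is negative.

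The backward claim supplies a kept path $A''$ such that $P_uA''$ is $(k,2B)$-good and $v_k(A'')\le v_k(P^u)$. The listed path $Q=A^*A''$ therefore has $v_k(Q)<0$. Moreover, for every $i\le k$,

$$
S_i(Q)=S_i(A^*P^u)+S_i(P_uA'')-S_i(P)\le6B.
$$

Let $k'\le k$ be the first index at which $Q$ has a negative coordinate. Then $Q$ is $(k',6B)$-good, with $k'<\ell$ and $v_{k'}(Q)<0$. ∎
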